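# Noise Thresholds for Volterra Filtering of Finely Sampled Images of Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** What order must a Volterra filter have in order to recover an image of curves? We answer this for the curve indicator random field (CIRF) of the direction process. A random scene with a fixed law is sampled on a $W\times W$ torus with a fixed number of direction bins, and $W\to\infty$. Each site receives white Gaussian noise of variance $\sigma^2$. For each fixed order $k\ge2$ we prove that the noise threshold is $\sigma^2\asymp W^{(k-4)/(3k)}$. Well below it, an explicit filter has vanishing relative mean squared error. Well above it, no filter of order $k$ asymptotically beats a blank image. Thus at any fixed noise level all cubic filters fail, the best quartic filter succeeds only partly, and a quintic filter is asymptotically exact. A pointwise nonlinearity at the output raises the threshold to $W^{(k-1)/(3k)}$, up to a logarithmic factor. For unrestricted filters the threshold is $W^{1/3}$.

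## 1 Introduction

What does one more order of nonlinearity buy? August [5] derived linear, quadratic and cubic filters for contour images by expanding the posterior mean of the CIRF about infinite noise on a fixed grid. In his experiments each order tolerated noise better than the one before. The expansion does not say how much noise a given order can tolerate, or how much better coefficients could help.

We determine this in the limit of fine sampling. In an image of width $W$, a curve of the direction process is straight to within a pixel over a length $\ell=W^{1/3}$. Each pixel lies on about $\ell$ distinguishable segments of that length, and each segment is present with probability about $1/(W\ell)=\ell^{-4}$. A linear measurement along a segment has signal-to-noise ratio about $\ell/\sigma^2$. This suggests that a product of $k$ measurements succeeds once $(\ell/\sigma^2)^k$ exceeds $\ell^4$. We prove that it does, and that no polynomial of degree $k$ does better. For relative mean squared error and a fixed number of direction bins, the largest tolerable $\sigma^2$ is the following power of $W$.

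| Order | 2 | 3 | 4 | 5 | fixed $k$ | Unrestricted |
|---|---|---|---|---|---|---|
| Volterra filter | $-1/3$ | $-1/9$ | $0$ | $1/15$ | $\frac13-\frac4{3k}$ | $1/3$ |
| With a pointwise nonlinearity (up to a logarithm) | $1/6$ | $2/9$ | $1/4$ | $4/15$ | $\frac13-\frac1{3k}$ | $1/3$ |

In the exponent, thresholding the output is worth exactly a fourfold increase in order.

Two lines of work lie behind these results. The first concerns faint curves [1, 3, 4, 14] and the limits of particular image filters [2, 11]. The closest result is that of Arias-Castro, Efros and Levi [4, §3.3], who detect a Hölder curve by chaining short pieces. At smoothness $3/2$ their rate corresponds to $\sigma^2\asymp W^{1/3}$, so that scale is known for detection. Our main contribution is the threshold for estimation at each finite order.

The second line concerns low-degree estimation. Koehler and Risteski [9] showed that polynomials can be poor substitutes for thresholding. Schramm and Wein [15] bounded the performance of polynomial estimators by a sum of squared cumulants, and §3.2 uses the Poisson case of their bound. Lower bounds for post-processed polynomials in other models appear in [6, 8]. The ingredients added here are an overlap estimate for the direction process, a matching filter with subpixel accuracy, and a way to pass from the overlap estimate to arbitrary pointwise nonlinearities.

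## 2 A Prior on Finely Sampled Curves

Fix $\alpha,\beta,\bar{\mathcal N}>0$ and an integer $D\ge1$. On the torus $\mathbb T=(\mathbb R/W\mathbb Z)^2$, the *direction process* [12, 16] is
$$\dot\gamma_t=e(\theta_t),\qquad \theta_t=\theta_0+\sigma_\kappa b_t,\qquad 0\le t\le T.$$
Here $e(\theta)=(\cos\theta,\sin\theta)$, $b$ is a standard Brownian motion, $(\gamma_0,\theta_0)$ is uniform, and $T$ is exponential with mean $\lambda$, all independently. We take
$$\sigma_\kappa^2=\alpha/W,\qquad \lambda=\beta W,$$
so that changing $W$ only rescales the scene. The scene consists of a Poisson number of independent curves, with mean $\bar{\mathcal N}$. Write $\nu$ for its intensity measure.

**Definition 1.** *A site $i=(x,d)$ consists of the unit pixel centered at a lattice point $x$ and one of $D$ equal direction bins. Let $L_\gamma(i)$ be the time that $\gamma$ spends in $i$. The CIRF is $U=\sum_\gamma L_\gamma$.*

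This is the field of [5], except that we bin the continuous process instead of approximating it by a lattice chain. The case $D=1$ is a planar image. The contour density is $\eta=\mathbb EU_i=\bar{\mathcal N}\lambda/(DW^2)\asymp1/W$.

Throughout, $W$ is large, $\ell=W^{1/3}$, and $u\ll v$ means $u/v\to0$. Constants $c,C$ may depend on the fixed parameters and on a fixed order $k$. Subscripts show any further dependence.

Let $\gamma^*$ be a direction process through the origin with uniform direction, run both ways for independent exponential times of mean $\lambda$. Stationarity gives the Palm formula
$$\int\nu(d\gamma)\int_0^T\Phi(\gamma_{t+\cdot})\,dt=\frac{\bar{\mathcal N}\lambda}{W^2}\int_{\mathbb T}\mathbb E\,\Phi(x+\gamma^*)\,dx,\qquad\Phi\ge0.\tag{1}$$

Cut each curve into *arcs*, ending an arc when its direction has moved by $1/10$ or its length reaches $W/10$. The number $J(\gamma)$ of arcs is geometric, with a law independent of $W$. Hence $J=\sum_\gamma J(\gamma)$ has an exponential tail. An arc spends time at most $2$ in a pixel and at most $3\rho$ in a disc of radius $\rho$. Consequently
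$$U_i\le2J,\qquad \sum_iU_i\le JW/10,\qquad \mathbb EU_i^p\le C_p/W\ \ (p\ge1),\qquad \mathbb E\|U\|^2\asymp W.\tag{2}$$
The third bound follows from the first two by translation invariance. For the lower bound in the fourth, apply (1): with probability at least $c$, the curve stays in its current site for time $c$.

Let $\nu_K$ be the restriction of $\nu$ to curves with $J(\gamma)\le K$. Our lower bounds depend on the moments
$$\mu_p=\iint\langle L_\gamma,L_{\gamma'}\rangle^p\,\nu_K(d\gamma)\,\nu_K(d\gamma').$$

**Proposition 1.** *We have $\mu_1\le C_K$, $\mu_2\le C_K\ln W$, and $\mu_p\le C_K^p\,p!\,\ell^{p-2}$ for all $p\ge3$. The constants do not depend on $D$.*

*Proof.* Fix an arc $A$, and choose coordinates $(x,y)$ in which it starts horizontally. It lies on the graph of a $C^1$ function $g$ with $|g'|\le0.11$. Its $2$-neighborhood $A^+$ has area at most $CW$, and $|y-g(x)|\le3$ on $A^+$.

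Call a time interval *flat* if its length is at most $W/10$ and the direction oscillates by at most $1/5$ on it. Such intervals are too short to wrap around the torus, so we work in the plane. For a process started in $A^+$, let $E_t$ be the event that $[0,t]$ is flat and $\gamma_t\in A^+$. We need two bounds.

(i) *For every initial direction, $\mathbb P(E_t)\le Cq(t)$, where $q(t)=\min\{1,(\ell/t)^{3/2}\}$.*

If the initial direction makes an angle greater than $1/2$ with the horizontal line, then $y-g(x)$ changes monotonically at rate at least $c$ on a flat interval. Thus $E_t$ is empty for $t>C$.

Otherwise we may assume $|\theta_0|\le1/2$. Write $\theta_s=\theta_0+\tilde b_s+(s/t)\xi$, where $\tilde b$ is a Brownian bridge and $\xi$ is an independent Gaussian of variance $\sigma_\kappa^2t$. Given $\tilde b$, flatness confines $\xi$ to an interval. On that interval
$$\frac{\partial}{\partial\xi}\big(y_t-g(x_t)\big)=\int_0^t\frac st\big(\cos\theta_s+g'(x_t)\sin\theta_s\big)\,ds\ge\frac t4 .$$
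So $E_t$ confines $\xi$ to an interval of length $24/t$. This has probability at most $C/(\sigma_\kappa t^{3/2})\le C(\ell/t)^{3/2}$.

(ii) *For a uniform initial direction, $\mathbb P(E_t)\le C/(1+t)$.*

Given the shape of a flat path, its endpoint is uniform on a circle of radius at least $t\cos(1/5)$ about its start. For $t>C$, this circle meets $A^+$ only at polar angles within $1/2$ of the horizontal. There the derivative of $y-g(x)$ in the polar angle has magnitude at least $ct$. This proves (ii).

Let $I_p(A)$ be the $\nu$-integral of the volume of
$$\{t_1<\dots<t_p:\ \text{every }\gamma'_{t_j}\in A^+,\ \text{every }[t_j,t_{j+1}]\text{ is flat}\}.$$
The inner product of the fields of two arcs $A,A'$ is at most twice the time that $A'$ spends in $A^+$. Summing over at most $K^2$ pairs of arcs and using convexity gives
$$\mu_p\le\bar{\mathcal N}(2K^2)^p\,p!\,\sup_AI_p(A).$$

By (1), $I_1\le C$. By (1) and (ii), $I_2\le C\ln W$. For $I_3$, apply (1) at the middle time, and let $u\le v$ be the two gaps. Given the middle state, the past and the future are independent direction processes. We may apply (ii) to the long gap alone. Alternatively, we may apply (i) to the long gap and (ii) to the short one. Therefore
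$$I_3\le C\int_0^\infty\!\!\int_0^v\min\Big\{\frac1v,\frac{q(v)}u\Big\}\,du\,dv=C\int_0^\infty q(v)\Big(1+\ln\frac1{q(v)}\Big)dv\le C\ell .$$
Finally, the Markov property and (i) give $I_{p+1}\le CI_p\int_0^\infty q\le C\ell I_p$. ∎

## 3 Limits on Estimating Noisy CIRFs

### 3.1 The Measurements

We observe $M=U+\sigma Z$, where $Z$ is standard white Gaussian noise, and put $\epsilon=\sigma^{-2}$. The *relative error* of a filter $f=(f_i)$ is
$$\mathbb E\|f(M)-U\|^2\big/\,\mathbb E\|U\|^2 .$$
A blank output has relative error $1$. We consider the least relative error in three classes:

- $R_k$, over Volterra filters of order $k$, in which each $f_i$ is any polynomial of degree at most $k$ in all the measurements;
- $R_k^*$, over filters $(\varphi_i\circ f_i)$, with $f$ of order $k$ and arbitrary Borel functions $\varphi_i$;
- $R_\infty$, over all measurable filters.

### 3.2 Polynomial Estimation

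**Proposition 2.** *For every $K$ and $2\le k\le\infty$, with constants independent of $k$,*
$$1-R_k\le C\,\mathbb E[J^2;J>K]+C_K\frac{1+\epsilon\ln W}{W}+\ell^{-4}\sum_{j=2}^k(C_K\epsilon\ell)^j.\tag{3}$$

*Proof.* Write $U=U'+U''$, where $U'$ comes from the curves with at most $K$ arcs. The Mecke formula [10, Theorem 4.1] gives
$$\mathbb E[U_i'f_i(M)]=\int L_\gamma(i)\,\mathbb Ef_i(M+L_\gamma)\,\nu_K(d\gamma).$$
After a shift of the Gaussian noise, this equals $\mathbb E[f_i(M)\Lambda_i(Z)]$, where
$$\Lambda_i(Z)=\int L_\gamma(i)\exp\big(\sqrt\epsilon\langle Z,L_\gamma\rangle-\tfrac\epsilon2\|L_\gamma\|^2\big)\,\nu_K(d\gamma).$$
Given $U$, the output $f_i(M)$ has degree at most $k$ in $Z$. We may therefore replace $\Lambda_i$ by its projection on Hermite polynomials of degree at most $k$. For $k=\infty$ we leave it unchanged. By the Hermite generating function, the squared norm of the projection is
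$$\iint L_\gamma(i)L_{\gamma'}(i)\sum_{j=0}^k\frac{\epsilon^j\langle L_\gamma,L_{\gamma'}\rangle^j}{j!}\,d\nu_K\,d\nu_K .$$
Summing over $i$ and applying Cauchy–Schwarz,
$$\frac{(\mathbb E\langle U,f(M)\rangle)^2}{\mathbb E\|f(M)\|^2}\le2\sum_{j=0}^k\frac{\epsilon^j\mu_{j+1}}{j!}+2\,\mathbb E\|U''\|^2 .$$
The supremum of the left side is $(1-R_k)\mathbb E\|U\|^2$. By (2), $\mathbb E\|U''\|^2\le W\,\mathbb E[J^2;J>K]$. Now use Proposition 1 and $\mathbb E\|U\|^2\ge c\ell^3$. ∎

### 3.3 Pointwise Nonlinearities

A response with large squared error may still be useful after thresholding, as in the displays of [5]. To exclude this we must control its whole distribution.

We use a theorem of Nourdin and Poly [13, Theorem 3.1]: if Gaussian polynomials of bounded degree converge in law to a limit of positive variance, then they converge in total variation. It has the following consequence.

(∗) *For each $k$ and $\zeta>0$ there is $\zeta'>0$ with this property. If $\psi,\tilde\psi$ are polynomials of degree at most $k$ in any number of standard Gaussians, and $\mathbb E(\psi-\tilde\psi)^2\le\zeta'\operatorname{Var}\psi$, then their laws are within $\zeta$ in total variation.*

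Indeed, normalize a sequence of counterexamples so that $\psi$ has mean $0$ and variance $1$. Along a subsequence, $\psi$ and $\tilde\psi$ have a common limit in law. It has variance $1$ by hypercontractivity, so both converge to it in total variation, a contradiction.

**Proposition 3.** *Fix $k\ge2$ and let $\sigma^2\gg\ell^{1-1/k}$. Uniformly over sites $i$, polynomials $f$ of degree at most $k$, and Borel sets $Y$,*
$$\eta^{-1}\mathbb E\big[U_i\mathbf 1\{f(M)\in Y\}\big]-\mathbb P\{f(M)\in Y\}\to0.\tag{4}$$
*Moreover, $R_k^*\to1$.*

In words, the sites selected by such a rule contain only their proportional share of the curves.

*Proof.* Define the probability measure $\pi(d\gamma)=L_\gamma(i)\nu(d\gamma)/\eta$. By the Mecke formula, the first term of (4) is $\int\mathbb P\{f(M+L_\gamma)\in Y\}\,\pi(d\gamma)$. Curves with more than $K$ arcs have $\pi$-mass at most $C\,\mathbb E[J;J>K]$. It therefore suffices to treat the restriction $\pi_K$ to the other curves, for each fixed $K$.

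Proposition 1 and the hypothesis give $s:=\sum_{j=1}^k\epsilon^j\mu_{j+1}\to0$. Put
$$w(\gamma)=\sum_{j=1}^k\epsilon^j\int\langle L_\gamma,L_{\gamma'}\rangle^j\,\pi_K(d\gamma').$$
Translation invariance gives $\int w\,d\pi_K\le s/(\eta W)^2\le Cs$. So the complement of $\Gamma=\{w\le\sqrt s\}$ has $\pi_K$-mass at most $C\sqrt s$.

By the Schur test, each kernel $\epsilon^j\langle L_\gamma,L_{\gamma'}\rangle^j$ has operator norm at most $\sqrt s$ on $L^2(\Gamma,\pi_K)$. It is the Gram kernel of the tensors $\epsilon^{j/2}L_\gamma^{\otimes j}$. Hence every tensor $\Theta$ of order $j$ satisfies
$$\int_\Gamma\epsilon^j\langle\Theta,L_\gamma^{\otimes j}\rangle^2\,d\pi_K\le\sqrt s\,\|\Theta\|^2,\tag{5}$$
where the norm is the Euclidean one.

Condition on $U$ and set $\psi(z)=f(U+\sigma z)$. The Hermite expansion gives $\mathbb E\|\nabla^j\psi(Z)\|^2\le k^j\operatorname{Var}\psi(Z)$ for $j\ge1$. Taylor's formula and (5) then yield
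$$\int_\Gamma\mathbb E\big(\psi(Z+\sqrt\epsilon L_\gamma)-\psi(Z)\big)^2\,d\pi_K\le C\sqrt s\,\operatorname{Var}\psi(Z).$$
By Markov's inequality and (∗), the $\pi_K$-average total variation distance between the two laws tends to zero, uniformly in $U$ and $f$. This proves (4).

The best function of $f(M)$ is $\hat u=\mathbb E[U_i\mid f(M)]$. It improves on the blank estimate by $\mathbb E[U_i\hat u]$. For fixed $\delta>0$, the event $E=\{\hat u>\delta\}$ has probability at most $\eta/\delta\to0$. Thus (4) gives $\mathbb E[U_i;E]=o(\eta)$. By Hölder's inequality and (2),
$$\mathbb E[U_i\hat u]\le\delta\eta+(\mathbb E\hat u^2)^{1/2}(\mathbb EU_i^3)^{1/4}\,\mathbb E[U_i;E]^{1/4}=\delta\eta+o(\eta).$$
Sum over $i$ and let $\delta\to0$. ∎

### 3.4 Bayes Estimation

**Proposition 4.** *If $\sigma^2\ll\ell$, then $R_\infty\to0$.*

*Proof.* We encode the curves by polygons, following the Kolmogorov–Tikhomirov construction used in [4]. Fix a small $\delta>0$ and put $r=\delta\ell$. Let $V(t)$ be $r$ times the oscillation of the direction over times within $Cr$ of $t$. Since $r^3\sigma_\kappa^2=\alpha\delta^3$,
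$$\mathbb P\{V(t)>v\}\le C\exp(-cv^2/\delta^3).\tag{6}$$

Lift each curve to the plane, starting in $[0,W)^2$, and round its positions at times $0,r,2r,\dots$ to $\delta\mathbb Z^2$. Let the code $\mathcal C$ consist of these lists and of $J$. The length and first two points of a list have entropy at most $C\ln(W/\delta)$. In units of $\delta$, each second difference is an integer vector of size at most $C+V(t)/\delta$. By (6) it has bounded second moment, and hence bounded entropy. Thus $\mathcal C$ has entropy at most $CW/r$ for large $W$.

Join the rounded points at constant velocity. Let $\hat U$ be the field of these polygons, clipped at $2J$. When $V(t)\le\delta$, the polygon is within $C\delta$ of the curve in both position and direction. The state of the curve is uniform, so the two occupy different sites with probability at most $C\delta$. Including the unencoded final pieces, we get $\mathbb E\|U-\hat U\|_1\le C\delta W$. Also $\|U-\hat U\|_\infty\le2J$ and $\|U-\hat U\|_1\le JW$. Cauchy–Schwarz now gives $\mathbb E\|U-\hat U\|^2\le C\sqrt\delta\,W$.

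The derivative of the mutual information $I(U;M)$ in $\epsilon$ is half the minimum mean squared error [7], and that error is nonincreasing in $\epsilon$. Together with the capacity bound for a Gaussian channel, this gives
$$\frac\epsilon2R_\infty\mathbb E\|U\|^2\le I(U;M)=I(\mathcal C;M)+I(U;M\mid\mathcal C)\le\frac{CW}r+\frac\epsilon2\mathbb E\|U-\hat U\|^2 .$$
Hence $R_\infty\le C\sigma^2/(\delta\ell)+C\sqrt\delta$. Let $W\to\infty$ and then $\delta\to0$. ∎

## 4 Volterra Filtering at the Largest Possible Noise Levels

We now construct filters that match Propositions 2 and 3. Like those of [5, 16], they multiply oriented linear responses. In each product, one factor estimates the value of the field, one selects the direction, and the rest suppress noise.

Fix $k\ge2$ and a small $\delta>0$. Put $r=\delta\ell$ and $\phi_h=2\pi h/\lceil r\rceil$ for $0\le h<\lceil r\rceil$. Define sets of pixels by their centers:
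$$\begin{aligned}
S_{1,h}&=\{x:\ |x\cdot e(\phi_h)|\le\delta r,\ \ |x\cdot e(\phi_h)^\perp|\le\delta\},\\
S_{2,h}&=\{x:\ 2r\le|x|<3r,\ \ \phi_h\le\arg x<\phi_{h+1}\},\\
S_{j,h}&=\{x:\ (2j-2)r\le|x|<(2j-1)r,\ \ |\arg x-\phi_h|\le1/(\delta r)\},\quad3\le j\le k,
\end{aligned}$$
with angles taken modulo $2\pi$. For the output at $i=(0,d)$, let $X_{1,h}(m)$ be the average of $m_{(x,d)}$ over $x\in S_{1,h}$. For $j\ge2$, let $X_{j,h}(m)=r^{-1}\sum_{x\in S_{j,h}}\sum_{d'}m_{(x,d')}$. The filter is
$$F(m)=\frac12\sum_h\prod_{j=1}^kX_{j,h}(m),\tag{7}$$
translated to every pixel. It needs $O(\ell)$ planar convolutions, so it runs in time $O(W^{7/3}\log W)$. This is $O(n\log n)$ for the $n=W^2\ell$ pairs of a position and a resolvable direction.

Below, $\tilde O$ hides powers of $\ln W$ and constants depending on $\delta$. A probability is *negligible* if it is smaller than every power of $1/W$.

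### 4.1 The Factors

The rectangle defining $S_{1,h}$, scaled by $1/2$, has area $\delta^2r$. Some translate of it therefore contains at least $\delta^2r$ lattice points. Their differences lie in $S_{1,h}$, so $|S_{1,h}|\ge\delta^2r$. The other sets have at most $Cr/\delta$ pixels. Thus
$$\operatorname{Var}X_{j,h}(\sigma Z)\le C_\delta\tau,\qquad\tau:=\sigma^2/\ell.\tag{8}$$

All the pixels used lie in the disc $B$ of radius $2kr$ about the origin. The bounds on arcs give
$$X_{j,h}(U)\le CJ,\qquad\sum_hX_{2,h}(U)\le CJ,\qquad\sum_hX_{j,h}(U)=\tilde O(J).\tag{9}$$
For the last bound with $j\ge2$, a pixel belongs to at most $C/\delta$ of the sets. For $j=1$, a pixel $x$ belongs to at most $Cr/(1+|x|)$ of them, and we sum over dyadic annuli. In particular, $0\le F(U)\le CJ^k$.

### 4.2 A Single Passage

Define $V(t)$ as in §3.4, using times within $11kr$ of $t$. Call the scene *good*, and write $\mathcal G$ for this event, if:

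1. $J\le\ln^2W$, and $V(t)\le\ln W$ everywhere on every curve;
2. at most one curve meets $B$, and no curve has an endpoint in $B$;
3. the times at which a curve is in $B$ lie in an interval of length $10kr$.

**Proposition 5.** $\mathbb P(\mathcal G^c)=\tilde O(W^{-4/3})$.

*Proof.* The first condition fails with negligible probability, by (6) and the tail of $J$.

A curve that meets a disc of radius $\rho$ either starts in the doubled disc or spends time at least $\rho$ there. By (1),
$$\nu\{\gamma\text{ meets a given disc of radius }\rho\}\le C\rho/W,\qquad1\le\rho\le2kr.\tag{10}$$
Since the scene is Poisson and endpoints are uniform, the second condition fails with probability $O(r^2/W^2)=O(W^{-4/3})$.

For the third condition we run the process without killing, and put $t_0=W/\ln^3W$. We claim that, for $t_0\le t\le W\ln^2W$ and any initial state, $\gamma_t$ lies in a given disc of radius $Cr$ with probability $\tilde O(r^2/W^2)$.

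Divide time into blocks of length $t_1=W/\ln^{15}W$. Outside a negligible event, $\theta$ oscillates by at most $\ln^{-6}W$ on each block before $t_0$, and reaches distance $\ln^{-3}W$ from $\theta_0$ before $t_0/2$. Some block in $[0,t_0]$ then starts at an angle to $\theta_0$ between $\frac12\ln^{-3}W$ and $2\ln^{-3}W$. Fix this block, at the cost of a union bound over $\tilde O(1)$ choices.

On the first block and on the chosen one, let $\xi_1,\xi_2$ be the coefficients of the midpoint tent functions in Lévy's construction of $\theta$. Condition on everything else. The $\xi_j$ are independent Gaussians with densities $\tilde O(1)$, and the oscillation bounds confine them to a rectangle. On this rectangle, $\partial\gamma_t/\partial\xi_j$ has length at least $t_1/4$. It points within $\ln^{-6}W$ of the normal to its block's initial direction. The two normals are much farther apart than that, so the map $(\xi_1,\xi_2)\mapsto\gamma_t\in\mathbb R^2$ is injective, and its inverse is $\tilde O(1/W)$-Lipschitz. Only $\tilde O(1)$ lifts of the disc are within reach. The claim follows.

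If the third condition fails, there are multiples $s<t$ of $r$ with $t-s>(10k-2)r$ and with both $\gamma_s$ and $\gamma_t$ within $(2k+1)r$ of the origin. The interval $[s,t]$ cannot be flat. Outside a negligible event, every interval of length at most $t_0$ is flat and $T\le W\ln^2W$. So we may assume that $t-s\ge t_0$, and there are $\tilde O(W^2/r^2)$ pairs $(s,t)$ to consider. Since $\gamma_s$ is uniform, the claim gives each pair probability $\tilde O(r^4/W^4)$. ∎

It follows that $\mathbb E[J^{2k};\mathcal G^c]=\tilde O(W^{-4/3})$, which is small compared with $\mathbb EU_i^2\asymp1/W$.

Suppose the scene is good and two factors with the same $h$ are nonzero on $U$. Let $t_*$ be the time of closest approach to the origin. Then
$$|\gamma_t|\le C\big(a+V(t)\big)\qquad\text{for }t_*\le t\le t_*+1,\tag{11}$$
where $a=1$ if the factors are the first two, and $a=1/\delta$ otherwise.

To see this, note that within $B$ the curve is within $CV(t)$ of its tangent at $t_*$. That tangent therefore passes within $C(a+V(t))$ of two points of $B\cap\mathbb Re(\phi_h)$ at least $r/2$ apart. Signed distance to the tangent is an affine function, so the tangent passes within $C(a+V(t))$ of the origin. Its distance from the origin is $|\gamma_{t_*}|$, which gives (11).

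### 4.3 The Response Without Noise

**Proposition 6.** $\mathbb E(F(U)-U_i)^2\le(C\sqrt\delta+o(1))/W$.

*Proof.* By (9) and Proposition 5 we may restrict to $\mathcal G$. There the error depends on a single flat passage, and it is bounded by a constant independent of $\delta$. If it is nonzero, then $F(U)\ne0$ or $U_i\ne0$. In either case $|\gamma_t|\le C(1+V(t))$ for a unit interval of times. By (1), the expectation on $\mathcal G$ is at most
$$\frac CW\int\mathbb E\Big[\big(F(L_{x+\gamma^*})-L_{x+\gamma^*}(i)\big)^2;\ x+\gamma^*\text{ is good},\ |x|\le C(1+V(0))\Big]dx .$$
By (6), the event $V(0)>\delta$ contributes at most $C\delta$ to the integral. The event that $\theta_0$ is within $\sqrt\delta$ of a coordinate axis or a bin boundary contributes at most $C\sqrt\delta$.

In the remaining case $|x|\le C$. The curve crosses $B$ within one direction bin, and its position at time $s$ is within $C\delta$ of $x+se(\theta_0)$. We evaluate the factors on this curve.

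- It crosses the annulus of the sets $S_{2,h}$ twice, so $\sum_hX_{2,h}=2+o(1)$.
- If $X_{2,h}\ne0$, then $\phi_h$ is within $C/r$ of $\theta_0$ or $\theta_0+\pi$. For small $\delta$ it follows that $X_{j,h}=1+o(1)$ for all $j\ge3$.
- For the same $h$, each $y\in S_{1,h}$ is within $C\delta$ of $\mathbb Re(\theta_0)$. So pixel $y$ is, up to a shift of $C\delta$, a translate of pixel $0$ in direction $\theta_0$. The times spent in the two pixels differ by at most twice the length of the part of $x+\mathbb Re(\theta_0)$ within $C\delta$ of the boundary of pixel $0$. That length is at most $C\delta/\sqrt\delta$. Hence $X_{1,h}=L_{x+\gamma^*}(i)+O(\sqrt\delta)$.

Substitution in (7) gives an error of $O(\sqrt\delta)+o(1)$. ∎

### 4.4 The Response to Noise

**Proposition 7.** *If $\sigma^2\ll\ell^{1-4/k}$, then $F$ has relative error at most $C\sqrt\delta+o(1)$. If $\sigma^2\ll\ell^{1-1/k}/\ln W$, the same holds for $\tilde F=F\,\mathbf 1\{|F|>2\delta\}$.*

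*Proof.* Expand $F(M)-F(U)=\frac12\sum_QN_Q$ over nonempty $Q\subseteq\{1,\dots,k\}$, where
$$N_Q=\sum_h\prod_{j\in Q}X_{j,h}(\sigma Z)\prod_{j\notin Q}X_{j,h}(U).$$
For each $h$ the factors use disjoint pixels. When $|Q|=k$ the summands are orthogonal, because the $X_{2,h}(\sigma Z)$ are centered and independent of each other and of all other factors. For the other $Q$ we use the triangle inequality. By (8) and (9),
$$\mathbb EN_Q^2\le C_\delta\,\ell\tau^k\quad(|Q|=k),\qquad\mathbb E[N_Q^2\mid U]=\tilde O(J^{2k}\tau^{|Q|})\quad(|Q|<k).\tag{12}$$

The first hypothesis says that $\tau^k\ll\ell^{-4}$. The term with $|Q|=k$ then has mean square $o(1/W)$. For the other terms, $\mathcal G^c$ contributes $\tilde O(W^{-4/3})$. On $\mathcal G$ there are two cases.

- If $|Q|=k-1$, then $N_Q$ vanishes unless a curve meets $B$. By (10) the contribution is $\tilde O(\tau^{k-1}\ell/W)$. This is $o(1/W)$, since $\tau^{k-1}\le\ell^{-2}$.
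- If $|Q|\le k-2$, then by (11) $N_Q$ vanishes unless a curve passes within $C_\delta\ln W$ of the origin. The contribution is $\tilde O(\tau/W)=o(1/W)$.

Together with Proposition 6 and (2), this proves the first statement.

Under the second hypothesis, (12) shows that $F(M)-F(U)$ has conditional $L^2$ norm $o(\ln^{-k/2}W)$ whenever $J\le\ln^2W$. Gaussian polynomials of degree at most $k$ satisfy $\|\cdot\|_p\le p^{k/2}\|\cdot\|_2$ for $p\ge2$. Taking $p=\ln W$ shows that $|F(M)-F(U)|\le\delta$ outside a negligible event. That event contributes $o(1/W)$ to the squared error, because fourth moments are polynomial in $W$. Outside it,
$$|\tilde F(M)-F(U)|^2\le9\min\{\delta,F(U)\}^2\le18\,\delta U_i+18\,(F(U)-U_i)^2 .$$
Proposition 6 completes the proof. ∎

## 5 Results

All three statements concern the model of §2 and §3.1, with $\alpha,\beta,\bar{\mathcal N},D$ fixed and $W\to\infty$.

**Result 1 (Volterra Filters).** *Fix $k\ge2$.*

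*(a) If $\sigma^2\gg W^{(k-4)/(3k)}$, then $R_k\to1$.*

*(b) If $\sigma^2\ll W^{(k-4)/(3k)}$, then $R_k\to0$. The filter (7), with $\delta\to0$ slowly enough, achieves this in time $O(W^{7/3}\log W)$.*

*(c) If $\sigma^2\asymp W^{(k-4)/(3k)}$, then $R_k$ stays bounded away from both $0$ and $1$.*

*In particular, for every fixed $\sigma>0$ we have $R_3\to1$ and $R_5\to0$, while $R_4$ stays bounded away from both.*

*Proof.* In (a) we have $(\epsilon\ell)^k\ll\ell^4$, so the last two terms of (3) vanish for each $K$. Then let $K\to\infty$. Part (b) is Proposition 7.

For (c), parametrize a polynomial $f_i$ by $g_i(u)=\mathbb Ef_i(u+\sigma Z)$. This is a bijection on polynomials of degree at most $k$. The Hermite expansion gives
$$\mathbb E[f_i(M)\mid U]=g_i(U),\qquad\operatorname{Var}(f_i(M)\mid U)=\sum_{j=1}^k\frac{\sigma^{2j}}{j!}\|\nabla^jg_i(U)\|^2 .$$
Holding the $g_i$ fixed as $\sigma$ changes, we obtain for $t\ge1$
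$$R_k(t\sigma)\le t^{2k}R_k(\sigma),\qquad1-R_k(\sigma/t)\le t^{2k}\big(1-R_k(\sigma)\big).$$
The second inequality uses the ratio formula in the proof of Proposition 2. If $R_k$ tended to $0$ or $1$ along a subsequence, letting $t\to\infty$ slowly would contradict (a) or (b), respectively. ∎

**Result 2 (Volterra Filters with a Pointwise Nonlinearity).** *Fix $k\ge2$. If $\sigma^2\gg W^{(k-1)/(3k)}$, then $R_k^*\to1$. If $\sigma^2\ll W^{(k-1)/(3k)}/\ln W$, then $R_k^*\to0$, and thresholding (7) achieves this.*

*Proof.* Combine Propositions 3 and 7. ∎

**Result 3 (All Filters).** *If $\sigma^2\gg W^{1/3}$, then $R_\infty\to1$. If $\sigma^2\ll W^{1/3}$, then $R_\infty\to0$. If $\sigma^2\ge cW^{1/3}$ for some fixed $c>0$ and $k=o(\ln W)$, then $R_k\to1$.*

*Proof.* The first and last statements follow from (3). The second is Proposition 4. ∎

Thus a Volterra filter needs at least logarithmic order to come within a constant factor of the noise variance tolerated by the Bayes filter.

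Two extensions bear on the practice of [5]. First, that paper takes the bin width comparable to $\sigma_\kappa$, which here means $D\asymp\sqrt W$. Result 1(a) and the lower bounds in Result 3 hold for all $D=O(\sqrt W)$. Indeed, Proposition 1 is uniform in $D$, and the argument for $\mathbb E\|U\|^2\ge cW$ still applies.

Second, consider thresholding the maximum of a fixed number of order-$k$ responses when $\sigma^2\gg W^{(k-1)/(3k)}$. By (4) and a union bound, if this selects a vanishing expected fraction of the sites, then it captures a vanishing fraction of the expected contour length.

## 6 Conclusion

For finely sampled direction-process images with a fixed number of direction bins, we found the noise threshold of every fixed Volterra order $k\ge2$. This is consistent with the expansion in [5], which holds the grid fixed. It shows that no choice of cubic coefficients keeps an advantage in relative squared error as the grid is refined at fixed noise, whereas order five suffices for exact recovery in the limit.

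The results are asymptotic, and since the exponents are small, constants will matter at practical image sizes. Result 2 leaves a logarithmic gap. It also does not cover a maximum over a growing number of orientation channels, for which only the bound of Result 3 applies. We have not determined whether order $O(\log W)$ attains the Bayes threshold.
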